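# Change Detection at an Unknown Granularity: The Price of Many Groupings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crawler with a limited download budget can find changed pages by sampling groups of pages and then concentrating on the promising groups. Cho and Ntoulas took the groups to be Web sites and asked whether directories or content clusters would do better. We determine what it costs to settle this choice during the crawl. We consider one download cycle with $n$ pages, an arbitrary fixed set of changed pages, and $d\le n$ candidate hierarchies, each represented as an ordering of the pages. We construct a policy that, for every $k$ simultaneously, detects in expectation at most $O(d^{1/4}\sqrt{nk}\log^9 n)$ fewer changes than an oracle that spends the same budget on the best $k$ intervals of one ordering. For $d$ between an absolute constant and $n^{2/7}$, and a budget of $\lfloor n/2\rfloor$, we construct orderings on which no policy can improve the factor $d^{1/4}$ by more than logarithmic factors. The factor disappears if $k$ is given in advance. All bounds concern downloads, not computation.

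## 1 Introduction

A Web archive usually cannot revisit all of its pages in one download cycle. Cho and Ntoulas [1] proposed to sample a few pages per site and give the rest of the budget to the sites whose samples changed most. They analyzed this policy against an *oracle greedy* policy, which knows the fraction of changed pages in every site.

Even that oracle is limited by its grouping. A quiet site may contain a busy directory, and pages on one topic may change together across many sites. The last question in [1] is whether sampling by directory or by content would perform better.

The answer depends on the data, so a crawler would like to find it while crawling. The difficulty is that samples consume the budget. A crawler that samples every small directory wastes downloads when sites were the right unit. A crawler that samples only by site overlooks the busy directories. Can one policy compete with every level of a hierarchy? What if there are many unrelated hierarchies? We proceed as follows:

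- In Section 2 we define a benchmark that covers every level of $d$ hierarchies. When the number $k$ of pieces in the benchmark is known and $d\le n$, the worst-case loss is $\sqrt{nk}$ up to logarithmic factors.
- In Section 3 we give a policy that competes with all $k$ at once and pays an additional factor $d^{1/4}$. For a single hierarchy, choosing the level therefore costs only logarithmic factors.
- In Section 4 we construct hierarchies on which this factor is necessary up to logarithmic factors, for large $d\le n^{2/7}$ and a budget of half the pages.

## 2 Framework

### 2.1 Download policies

There are $n\ge2$ pages. We set $x_i=1$ if page $i$ has changed and $x_i=0$ otherwise, and write $x(S)=\sum_{i\in S}x_i$. The vector $x$ is arbitrary, but it is fixed before the cycle starts.

A *policy* downloads at most $R\le n$ distinct pages. It may be adaptive and randomized, and it learns $x_i$ only by downloading page $i$. As in [1], a sample costs one download, and $r=R/n$.

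The policy is given $d$ *orders* of the pages. A hierarchy yields an order by depth-first traversal, and each of its nodes is then an interval.

**Example 1** Sort the pages by host and then by path. Every site and every directory becomes an interval. A topic taxonomy gives a second order, and a clustering by page layout gives a third. □

### 2.2 Evaluation metric

Let $\mathrm{OPT}_k(x)$ be the maximum of $x(S)$ over sets $S$ of $R$ pages that are unions of at most $k$ intervals of a single order. The *loss* of a policy is

$$\mathrm{Loss}_k(x)=\mathrm{OPT}_k(x)-\mathbb E[\text{number of changes detected}].$$

Dividing by $R$ gives the loss in the *ChangeRatio* metric of [1].

This benchmark corresponds to oracle greedy with the best grouping. On a partition into $k$ intervals, oracle greedy takes some whole groups and a random part of one more. Some cyclic window of that last group is at least as good as a random part, so its expected yield is at most $\mathrm{OPT}_{k+1}$. Conversely, a union of $k$ intervals defines a partition into at most $2k+1$ intervals, on which oracle greedy does at least as well as that union.

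When $k$ is known, the number of orders hardly matters.

**Proposition 1** *For $d\le n$ and each given $k$, some policy has $\mathrm{Loss}_k(x)=O(\sqrt{nk}\log^9n)$ for all $x$. If $2k$ divides $n$ and $R=n/2$, every policy has $\mathrm{Loss}_k(x)=\Omega(\sqrt{nk})$ for some $x$.* □

**Proof** See Appendix A.5. ■

We therefore define the *price* of a policy as

$$\max_{x,\;k\ge1}\ \frac{\mathrm{Loss}_k(x)}{\sqrt{nk}}.$$

## 3 A policy for every granularity

**Theorem 1 (Upper bound)** *For any budget $R$ and any $d\le n$ orders, there is a policy with price $O(d^{1/4}\log^9n)$.* □

**Proof** See Appendix A.4. ■

### 3.1 Batches and blocks

The policy considers the pages in uniformly random sequence and either downloads or skips each one. The pages not yet considered form the *pool*, and $\langle\varphi\rangle$ denotes the average of a function $\varphi$ over the pool. A *batch* consists of $s$ consecutive pages of the sequence.

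The policy maintains a *plan* $\pi\in[0,1]^n$. When page $i$ comes up, it receives a *regular download* with probability $\pi_i$. If it does not, a search routine may ask for it as an *extra download*.

For each $\ell=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, we cut each order into consecutive *blocks* of length $\ell$, the last of which may be shorter. Table 1 lists the remaining notation.

| Notation | Meaning |
|---|---|
| $L$ | $\lceil\log_2(4dn)\rceil$ |
| $\mathcal S_k$ | Unions of at most $k$ disjoint blocks of one order, including $\emptyset$ |
| $\nu$ | $L\sqrt n$, the scale of sampling noise |
| $U$ | $d^{1/4}L^6\sqrt n$, the scale of the loss |
| $\Gamma$ | Target improvement per batch, with $U\le\Gamma\le s$ |
| $\kappa$ | $\lfloor(\Gamma/U)^2\rfloor$ |
| $[\varphi]$ | $s\langle\varphi\rangle$, the expected total of $\varphi$ over a batch |

*Table 1: Notation for the policy.*

For large $n$ there are at most $3dn$ blocks, so $|\mathcal S_k|\le e^{Lk}$. A union of $k$ intervals of one order belongs to $\mathcal S_{2Lk}$.

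We write *whp* for probability $1-e^{-\Omega(L^2)}$. This survives a union bound over polynomially many events. We assume that $n$ exceeds an absolute constant, since otherwise the upper bounds are trivial.

### 3.2 Searching at a fixed threshold

Suppose that each extra download is charged $\tau\in[0,1]$, which plays the role of the threshold $\rho_t$ in [1]. The *profit* of a search is the sum of $x_i-\tau$ over its extra downloads. Asking for every page of a set $T$ during one batch would have expected profit

$$z(T)=[(1-\pi)(x-\tau)\mathbf 1_T],$$

computed on the pool at the start of the search.

The search has two parts. The *harvest* is a standard exponential-weights learner [5, 6]. With parameter $H$, it risks about $H$ profit to learn a good union of blocks. The *audit* examines a random subset of the blocks to decide whether a large $H$ would pay for itself.

> **Algorithm 3.1 Harvest** (one batch, parameter $H$)
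>
> [1] Put $\varepsilon=H/n$. Give each $T\in\bigcup_{j\ge0}\mathcal S_j$ the weight $e^{-2Lj}$, where $j$ is least with $T\in\mathcal S_j$.
>
> [2] For the $t$-th page, let $P_t$ be the fraction of the weight on sets containing it. Ask for it with probability $p_t=\max(P_t,\varepsilon)$, and let $a_t\in\{0,1\}$ indicate the request.
>
> [3] If this is page $i$, let $Z_t=0$ if it receives a regular download and $Z_t=x_i-\tau$ otherwise. Multiply the weight of each set containing it by $\exp\big(\varepsilon(Z_ta_t+\varepsilon)/(2p_t)\big)$.

A *configuration* consists of an order, a block length $\ell$, and a power of two $m\le\min(\kappa,2n/\ell)$ such that $g=\Gamma/(L^2m)$ is at most $\ell$. It represents the hypothesis that $m$ blocks $I$ of that order and length have $z(I)\ge g$. There are at most $dL^2$ configurations. For each one, put

$$q=\min(1,L^2/m),\qquad \alpha=\frac{\min(1,m/d)}{2L^4}.$$

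> **Algorithm 3.2 Audit** (one batch)
>
> [1] For each configuration, select each of its blocks independently with probability $q$. Every selection creates a *test*.
>
> [2] Assign each arriving page to at most one test, giving probability $\alpha$ to each test whose block contains it. If these probabilities sum to more than 1 for any page, reject at the outset.
>
> [3] A test asks for all pages assigned to it, and stops if its own profit falls below $-L^2\ell/g$.
>
> [4] A test *passes* if it never stops and ends with profit at least $3\alpha g/4$. Accept if some configuration has at least $qm/2$ passing tests.

A *search* with target $\Gamma$ occupies two batches:

- If $\Gamma<\sqrt d\,U$, it makes no requests in the first batch and harvests with $H=U/L^3$ in the second.
- If $\Gamma\ge\sqrt d\,U$, it audits in the first batch. If the audit accepts, it harvests with $H=\Gamma/L^3$ in the second.

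**Lemma 1** *A search has the following properties whp.*

*(a) Its profit is at least $-O(\Gamma/L^3)$ at all times.*

*(b) Its final profit is at least $-O(U/L^3)$.*

*(c) If some $T\in\mathcal S_\kappa$ has $z(T)\ge\Gamma$, its final profit is at least $0.9\,\Gamma$.* □

**Proof** See Appendix A.2. ■

Part (b) says that a completed search loses little, however large its target. To see where the fourth root comes from, ignore logarithms and suppose we can afford to lose $\lambda\sqrt n$. An unaudited harvest then handles targets up to $\lambda^3\sqrt n$. Auditing $d$ orders costs $dn/\Gamma$, which is affordable for targets above $d\sqrt n/\lambda$. The two ranges meet when $\lambda^4=d$.

### 3.3 Staying within the budget

The right threshold is unknown, and every extra download displaces a regular one. A *trade* handles both problems. It first identifies regular downloads that it is willing to give up, and then lets the search spend about that many at most.

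> **Algorithm 3.3 Trade** (four batches, target $\Gamma$)
>
> [1] Run one batch with regular downloads only. For $T\in\mathcal S_\kappa$, let $c(T)$ be the number of changes it detects outside $T$. Put $\sigma_T=\pi(1-\mathbf 1_T)$ and $v(T)=[\sigma_T]$, using the pool after this batch.
>
> [2] Let $\tau=\min\big(1,\ \min_T(c(T)+\Gamma)/v(T)\big)$, reading division by zero as $\infty$. If $\tau=1$, run three more batches with regular downloads only and go to Step [6]. Otherwise let $\sigma$ and $v$ belong to a minimizing $T$.
>
> [3] Run the search on two batches, but cut it off if its number $V$ of extra downloads reaches or exceeds $v$. Regular downloads continue. Put $\theta=\min(1,V/v)$.
>
> [4] Run one batch with download probabilities $\pi-\theta\sigma$.
>
> [5] Let $p_t(i)$ be the probability that the search would have asked for page $i$ had it arrived at step $t$ of the search, with $p_t=0$ after a cutoff. Put $\beta=\frac1s(1-\pi)\sum_tp_t$, and replace $\pi$ by $\pi+(\beta-\theta\sigma)/2$.
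>
> [6] Mix $\pi$ with the constant 0 or the constant 1 so that $\langle\pi\rangle=r$.

The new plan lies in $[0,1]^n$ because $0\le\beta\le2(1-\pi)$ and $0\le\sigma\le\pi$.

**Lemma 2** *Fix $S\in\mathcal S_k$ with $|S|=R$. Consider a trade that starts with $\langle\pi\rangle=r$ and ends within the first $n/2$ pages. Let $G$ and $G'$ be the values of the gap $[x(\mathbf 1_S-\pi)]$ before and after it. Whp:*

*(a) The trade makes at most $4rs+O(\nu)$ downloads and detects at least $4s\,x(S)/n-4G-O(U/L^3)$ changes.*

*(b) $G'\le G+O(U/L^3)$.*

*(c) If $\Gamma\ge U\sqrt k$ and $G\ge3\Gamma$, then $G'\le G-\Gamma/4$.* □

**Proof** See Appendix A.3. ■

### 3.4 The complete policy

> **Algorithm 3.4 All-granularity policy**
>
> [1] Start with $\pi_i=r$ for every page.
>
> [2] For $s=1,2,4,\dots$ up to $n/(256L)$, perform a *sweep*: for each $\Gamma=s,s/2,s/4,\dots$ with $\Gamma\ge U$, make 16 trades.
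>
> [3] Apply the final plan to the rest of the pool.
>
> Stop as soon as $R$ pages have been downloaded.

A sweep considers at most $64Ls$ pages, so all trades end within the first $n/2$ pages.

## 4 Can any policy do better?

The audit pays separately for each order. One might hope to share this work, since every download is a sample for all $d$ orders at once. Such sharing is what makes Proposition 1 possible. The next theorem shows that it cannot lower the exponent of the price.

**Theorem 2 (Lower bound)** *There are absolute constants $c>0$ and $d_0$ with the following property. If $d_0\le d\le n^{2/7}$ and $R=\lfloor n/2\rfloor$, there are $d$ orders on which every policy has price at least $c\,d^{1/4}/\log n$.* □

**Proof** See Appendix A.6. ■

The construction has a safe region $A$ and a slightly worse region $B$. Each order cuts $B$ into $M\approx d^{1/4}\sqrt n$ cells. Either all cells are poor, or one order has about $d/100$ good cells. If all cells are poor, a policy with a small price can seldom afford $M$ downloads in $B$. The following lemma shows that so few downloads cannot examine many cells closely, even if they are chosen to serve several orders.

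**Lemma 3** *In the range of Theorem 2, put $M=\lceil d^{1/4}\sqrt n\rceil$, $N=\lfloor n/(2M)\rfloor$ and $u=\lceil3\ln n\rceil$. A set $B$ of $MN$ pages has $d$ partitions, each into $M$ cells of size $N$, with the following property. For every $Q\subseteq B$ with $|Q|\le M$, fewer than $M$ of the $dM$ cells contain $u$ or more pages of $Q$.* □

**Proof** See Appendix A.6. ■

In an average order, the policy thus examines at most a $1/d$ fraction of the cells closely, which is too few to find a good one. The proof also shows that the lightly sampled cells, taken together, reveal almost nothing.

## 5 Related work

Cho and Ntoulas [1] study the sample size for one fixed grouping. Tan and Mitra [2] sample from clusters of similar pages and evaluate the approach experimentally. Gaucher [3] studies a budgeted bandit in which each action can be taken once. That model is close to ours, but it assumes stochastic rewards with Lipschitz and margin conditions.

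Choosing the granularity is a form of model selection for bandits. Foster, Krishnamurthy and Luo [7] test whether a richer linear model is worthwhile before learning it, and our audit follows this principle. Marinov and Zimmert [8] show that model selection cannot be free for general policy classes. Their lower bounds use an adaptive adversary or a specially built policy class, and the learner does not choose its contexts. Theorem 2 concerns unions of intervals and allows the learner to pick any page at any time.

The closest positive results concern switching regret against an oblivious adversary, where time supplies a single order and there is no budget. Qian and Wei [9] pay for additional exploration with gains over a simple benchmark, for deterministic losses and a known number of switches. Zhang [10] accumulates credit from interval subroutines and obtains near-optimal regret for every number of switches simultaneously. This is the counterpart of our case $d=1$ with a known threshold and no budget, and the idea of self-financed exploration appears in both papers. Randomly scheduled checks at many scales were used earlier by Auer, Gajane and Ortner [11]. To our knowledge, the guarantee under a hard budget and both bounds on the dependence on $d$ are new.

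Several of our tools are standard. The harvest is Exp4.P [5, 6] with a nonuniform prior. Charging for a budget is the basis of bandits with knapsacks [12], and rates like that of Proposition 1 are known for a fixed policy class with i.i.d. contexts [13]. Step [5] of a trade is an online-to-batch conversion [14]. The lower bound uses the classical second-moment method for detecting sparse mixtures, with a truncation that Lemma 3 makes valid for adaptive sampling.

## 6 Conclusion and future work

A crawler need not commit to sites, directories or content clusters in advance. With $d\le n$ hierarchies, it can compete with all their levels at a price of $d^{1/4}$ times logarithmic factors. For $d_0\le d\le n^{2/7}$, the exponent $1/4$ is optimal in the worst case over hierarchies and budgets. Two questions remain.

- What is the price when $d>n^{2/7}$? Beyond this point our bound on the information in lightly sampled cells deteriorates, and a different audit may do better.
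- Our constants and logarithmic factors are too large for practical use, and we have not optimized computation. Does a policy as simple as the greedy policy of [1] have a similar guarantee?

## A Proofs

### A.1 Sampling facts

We analyze the policy without its stopping rule and restore the rule at the end of A.4. We use three facts.

**(F1)** The Hoeffding and Bernstein inequalities hold for sampling without replacement [4], even if each page carries an independent bounded random value. Indeed, the moment generating function of a sample of size $j$ is the average product of $j$ distinct per-page moment generating functions. By Maclaurin's inequality, this is at most the $j$-th power of their mean.

**(F2)** Let $\varphi$ take values in $[-1,1]$ and be determined by $x$ and the history so far. Any later pool of at least $n/2$ pages is a uniform subset of the present pool. By (F1), $\langle\varphi\rangle$ therefore changes by at most $\nu/n$ whp, and $[\varphi]$ by at most $\nu$.

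**(F3)** By Azuma's inequality, a sum of at most $n$ adapted terms in $[-1,1]$ stays within $\nu$ of the sum of their conditional means whp.

If $\nu$ is replaced by $\nu\sqrt\kappa$ in these bounds, the failure probability becomes $e^{-\Omega(\kappa L^2)}$. This permits a union bound over $\mathcal S_\kappa$. We also note that

$$\nu\le U/L^5,\qquad \nu\sqrt\kappa\le\Gamma/L^5.$$

### A.2 Proof of Lemma 1

**The harvest.** Both choices of $H$ satisfy $\nu\le H\le n$. Condition on the pages of the batch and on their regular downloads, so that the $Z_t$ are fixed. The profit is $\sum_t Z_ta_t$. Let $W_t$ be the total weight after step $t$. Then $W_0\le\sum_{j\ge0}e^{-Lj}\le2$, and $W_t\ge1$ because the empty set keeps weight 1.

The exponent $y_t=\varepsilon(Z_ta_t+\varepsilon)/(2p_t)$ lies in $[-1,1]$, so $\ln(W_t/W_{t-1})\le P_t(y_t+y_t^2)$. Since $p_t\ge P_t$ and $p_t\ge\varepsilon$,

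$$\frac2\varepsilon\ln\frac{W_t}{W_{t-1}}\le Z_ta_t+\Big(1-\frac{P_t}{p_t}\Big)a_t+\frac{\varepsilon a_t}{p_t}+2\varepsilon .$$

The second and third terms lie in $[0,1]$ and have conditional means at most $\varepsilon$. Sum over the steps, and use (F3) and $(2/\varepsilon)\ln2\le H$. Whp, at all times,

$$\text{profit}\ \ge\ (2/\varepsilon)\ln W_t-7H\ \ge\ -7H. \tag{1}$$

Now fix $T\in\mathcal S_\kappa$ at the start of the search. Write $\sum_T$ for a sum over the steps whose page lies in $T$, and put $\eta=\varepsilon/2$. Conditionally on the past,

$$\mathbb E\,e^{-\eta Z_ta_t/p_t}\le1-\eta Z_t+\eta^2/p_t\le e^{-\eta Z_t+\eta\varepsilon/p_t}.$$

Hence $\exp\big(\eta\sum_T(Z_t-(Z_ta_t+\varepsilon)/p_t)\big)$ has mean at most 1. By Markov's inequality, whp

$$\sum\nolimits_T\frac{Z_ta_t+\varepsilon}{p_t}\ \ge\ \sum\nolimits_TZ_t-\frac{L^2}\eta\ \ge\ \sum\nolimits_TZ_t-2H.$$

Bounding $W_s$ in (1) by the weight of $T$ shows that the final profit is at least $\sum_TZ_t-9H-4L\kappa n/H$.

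We now remove the conditioning. By (F1), $\sum_TZ_t\ge z(T)-\nu$ whp. In both cases of the search we have $\Gamma/(\sqrt dL^3)\le H\le\Gamma/L^3$, and so

$$L\kappa n/H\le L^4\sqrt d\,n\Gamma/U^2=\Gamma/L^8.$$

Therefore, whp,

$$\text{final profit of the harvest}\ \ge\ z(T)-O(\Gamma/L^3). \tag{2}$$

If $\Gamma<\sqrt d\,U$, then (1) and (2) prove the lemma. From now on, assume $\Gamma\ge\sqrt d\,U$.

**Feasibility and cost of the audit.** Fix a page and a pair $(\ell,m)$. The number of tests with these parameters that contain the page is binomial with mean at most $L^2d/m$. By Chernoff's bound, it is at most $2L^2\max(1,d/m)$ whp. These tests then have total assignment probability at most $1/L^2$. There are at most $L^2$ pairs, so whp the audit does not reject at the outset.

A configuration has at most $2n/\ell$ blocks. Since $2nL^2/(\ell m)\ge L^2$, it has at most $4nL^2/(\ell m)$ tests whp. Each test loses at most $L^2\ell/g+1\le2L^2\ell/g$. At every time, the audit has therefore lost at most

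$$dL^2\cdot\frac{4nL^2}{\ell m}\cdot\frac{2L^2\ell}{g}=\frac{8dnL^8}{\Gamma}\le\frac{8U}{L^4}. \tag{3}$$

Together with (1), this proves (a).

**Accuracy of a test.** Condition on a feasible selection, and consider a test on block $I$. Define $Z$ for each page as in Algorithm 3.1. Let $Y$ be the sum of $Z$ over all pages assigned to the test, including any that arrive after it stops. Then $\mathbb EY=\alpha z(I)$, and the second moments of the $s$ terms of the batch sum to at most $\alpha\ell$.

As $g\le\ell$, Bernstein's inequality gives $|Y-\alpha z(I)|\le\alpha g/4$ except with probability $2e^{-\Omega(\alpha g^2/\ell)}$. This holds whp, because $\ell\le2n/m$ and $\Gamma^2\ge U^2\max(m,d)$ imply

$$\frac{\alpha g^2}{\ell}\ge\frac{\Gamma^2}{4L^8n\max(m,d)}\ge\frac{L^4}4 .$$

In particular, a test that passes has $z(I)\ge g/2$.

Conversely, suppose $z(I)\ge g$. The pool has at least $s$ pages, so the mean $\mu$ of $Z$ over the pool pages of $I$ is at least $g/\ell$. Given their number, the assigned pages form a uniform ordered sample of these pages. By (F1), the first $j$ of them sum to less than $-L^2\ell/g$ with probability at most

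$$\exp\Big(-\frac{(L^2\ell/g+j\mu)^2}{2j}\Big)\le\exp(-2L^2\mu\ell/g)\le e^{-2L^2}.$$

So whp the test never stops, and it passes.

**Part (b).** Call a configuration *rich* if at least $m/4$ of its blocks have $z(I)\ge g/2$. If a configuration is not rich, then whp fewer than $qm/2$ such blocks are selected. This is immediate when $q=1$. Otherwise $qm=L^2$ and Chernoff's bound applies. Thus whp the audit accepts only if a rich configuration exists.

If one exists, fix at the start of the search a union $T$ of $\lceil m/4\rceil$ such blocks. Then $T\in\mathcal S_\kappa$ and $z(T)\ge\Gamma/(8L^2)$. By (2), a harvest, if it is run, ends with nonnegative profit. Now (3) gives (b).

**Part (c).** Suppose $T\in\mathcal S_\kappa$ has $z(T)\ge\Gamma$. For some length $\ell$, the positive values $z_1\ge z_2\ge\cdots$ of the blocks of $T$ of that length sum to at least $\Gamma/L$. This sum is at most $\sum_{m=1,2,4,\dots}mz_m$, which has at most $L$ terms. Hence $z_m\ge\Gamma/(L^2m)=g$ for some power of two $m$.

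We have $m\le\kappa$, $m\le2n/\ell$ and $g\le z_m\le\ell$, so these parameters form a configuration. Whp at least $qm/2$ of these $m$ blocks are selected, and their tests pass. The audit accepts, and (2) and (3) give (c). ■

### A.3 Proof of Lemma 2

We evaluate brackets on the pool after the first batch. By (F2), the brackets of $\pi$, $x\pi$, $\mathbf 1_S$ and $x\mathbf 1_S$ move by $O(\nu)$ during the trade. So do those of $\sigma$ and $x\sigma$ after $\sigma$ has been chosen. Also $[\mathbf 1_S]=rs\pm O(\nu)$ and $[x\mathbf 1_S]=s\,x(S)/n\pm O(\nu)$.

A union bound gives $c(T)=[x\sigma_T]\pm O(\Gamma/L^5)$ for all $T\in\mathcal S_\kappa$. By the definition of $\tau$,

$$[(\tau-x)\sigma_T]\le\Gamma+O(\Gamma/L^5)\quad\text{for all }T\in\mathcal S_\kappa, \tag{4}$$

$$[(\tau-x)\sigma]\ge\Gamma-O(\Gamma/L^5)\quad\text{if }\tau<1. \tag{5}$$

Let $\Pi$ be the profit that the search actually makes, and put

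$$\Delta=\Pi+\theta[(\tau-x)\sigma].$$

If $\tau=1$, we take $V$, $\theta$, $\sigma$, $\beta$, $\Pi$ and $\Delta$ to be zero.

**Accounting.** The trade adds $V$ extra downloads, of which $\Pi+\tau V$ are changed. In expectation, its fourth batch gives up $\theta v\pm O(\nu)$ downloads and $\theta[x\sigma]\pm O(\nu)$ changes. Since $|V-\theta v|\le1$, the trade makes $4rs\pm O(\nu)$ downloads and detects

$$4[x\pi]+\Delta\pm O(\nu) \tag{6}$$

changes.

At step $t$ of the search, the conditional probability of an extra download is $\langle(1-\pi)p_t\rangle$. That of a changed extra download is $\langle x(1-\pi)p_t\rangle$. Both averages refer to the pool at that step. Apply (F3) to the sums and (F2) to each term. On the final pool of the trade, this gives

$$[\beta]=V\pm O(\nu),\qquad[x\beta]=\Pi+\tau V\pm O(\nu).$$

So Step [5] changes $[\pi]$ by $O(\nu)$ and increases $[x\pi]$ by $\Delta/2\pm O(\nu)$. Step [6] moves all coordinates in the same direction, so it changes $[x\pi]$ by only $O(\nu)$. Hence

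$$G'=G-\Delta/2\pm O(\nu). \tag{7}$$

**Bounds on $\Delta$.** If the search is cut off, then $\theta=1$. The search has followed a prefix of an uninterrupted search, so Lemma 1(a) and (5) give $\Delta\ge0.9\,\Gamma$. If it is not cut off, Lemma 1(b) and (5) give $\Delta\ge\Pi\ge-O(U/L^3)$. With (6) and (7), this proves (a) and (b).

For (c), we have $S\in\mathcal S_\kappa$. The identity

$$x(\mathbf 1_S-\pi)=(1-\pi)(x-\tau)\mathbf 1_S+(\tau-x)\sigma_S+\tau(\mathbf 1_S-\pi)$$

and (4) give $G\le z(S)+\Gamma+O(\Gamma/L^5)$. If $G\ge3\Gamma$, then $z(S)\ge\Gamma$, which forces $\tau<1$. Either the search is cut off or Lemma 1(c) applies. In both cases $\Delta\ge0.9\,\Gamma$, and (7) proves (c). ■

### A.4 Proof of Theorem 1

Fix $x$ and $S\in\mathcal S_k$ with $|S|=R$. We claim that whp every sweep ends with $G\le9U\sqrt k$.

A sweep starts with $G\le s$, and its first target is $\Gamma=s$. While $\Gamma\ge U\sqrt k$, Lemma 2 gives $G'\le\max(G-\Gamma/4,\,4\Gamma)$. Sixteen trades therefore turn $G\le8\Gamma$ into $G\le4\Gamma$, which is the same condition for the next target.

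After the last target with $\Gamma\ge U\sqrt k$, we have $G\le8U\sqrt k$. If there is no such target, the same bound follows from $G\le s<U\sqrt k$. The remaining $O(L)$ trades add $O(U/L^2)$, which proves the claim.

Doubling $s$ doubles $G$. By Lemma 2(b), we thus have $G\le O(U\sqrt k)$ before every trade. There are $O(L^2)$ trades. By Lemma 2(a), together they fall short of the rate $x(S)/n$ per page considered by at most $O(L^2U\sqrt k)$ changes.

The last batch size is at least $n/(512L)$. By (F2) and (F3), the final plan falls short of the same rate on the remaining pool by at most $512L\cdot9U\sqrt k+O(\nu)$ changes.

The total number of downloads is at most $R+O(L^2\nu)$, so stopping at $R$ forfeits at most $O(L^2\nu)$ changes. The failure events contribute $O(1)$ to the expectation. The expected number of detected changes is therefore at least $x(S)-O(L^2U\sqrt k)$.

Finally, a set attaining $\mathrm{OPT}_k$ lies in $\mathcal S_{2Lk}$. Thus $\mathrm{Loss}_k(x)\le O(d^{1/4}L^{8.5}\sqrt{nk})$, and $L=O(\log n)$. ■

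### A.5 Proof of Proposition 1

For the upper bound, run the same policy with $\kappa=2Lk$ and $U=L^6\sqrt{n\kappa}$. Never audit, and always harvest with $H=U/L^3$. Then $L\kappa n/H=U/L^8$ and $\nu\sqrt\kappa=U/L^5$, so (1), (2), (4) and (5) still hold. Lemma 1 follows from (1) and (2), and the conclusion of Lemma 2(c) holds for every $\Gamma\ge U$ and each fixed $S\in\mathcal S_\kappa$ of size $R$. Every sweep ends with $G\le9U$, and the loss is $O(L^2U)$.

For the lower bound, let the $x_i$ be independent fair coins. Every policy detects at most $n/4$ changes in expectation. Cut one order into $2k$ equal intervals, pair them, and take the better interval of each pair. The expected yield is $n/4+\Omega(k\sqrt{n/k})$. ■

### A.6 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3** Choose the partitions independently and uniformly. It suffices to treat $|Q|=M$. Fix $Q$ and $t$ cells of one partition. We bound the probability that each of these cells contains at least $u$ pages of $Q$, which requires $tu\le M$.

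There are at most $(M^u/u!)^t$ ways to designate $u$ pages of $Q$ for each cell. The designated pages all land in their cells with probability at most

$$\frac{N^{tu}}{MN(MN-1)\cdots(MN-tu+1)}\le(e/M)^{tu}.$$

The probability is thus at most $(e^u/u!)^t\le e^{-ut}$, since $u\ge e^3$ for large $n$.

By independence of the partitions, any $M$ given cells all contain at least $u$ pages of $Q$ with probability at most $e^{-uM}$. A union bound over $Q$ and the cells gives a failure probability of at most $(n\cdot dM\cdot e^{-u})^M<1$. ■

**Proof of Theorem 2** Take $B$ and its partitions from Lemma 3, and let $A$ consist of the other pages. Then $|B|\le R\le|A|$. Order $h$ lists $A$ first, followed by the cells of partition $h$. Put

$$\gamma=\frac1{8u},\qquad K=\frac d{100},\qquad\delta=\frac KM.$$

The assumption $d\le n^{2/7}$ gives $M\delta^2\le10^{-4}$. For large $d_0$ we also have $K\ge100$, $N\ge\sqrt n/(4d^{1/4})$ and $NK\ge10M$.

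We use the following distributions of $x$.

- Under $\mathbb P_0$, pages change independently, with probability $1/2$ in $A$ and $1/2-\gamma$ in $B$.
- Under $\mathbb P_h$, for $1\le h\le d$, each cell of partition $h$ is first declared *good* independently with probability $\delta$. Pages then change as under $\mathbb P_0$, except that pages of good cells change with probability $1/2+\gamma$.

Let $\bar{\mathbb P}$ be the average of $\mathbb P_1,\dots,\mathbb P_d$. Consider a policy with price $C$, and let $F$ be the event that it downloads at most $M$ pages of $B$.

**Case 1: $\mathbb P_0(F)<3/4$.** The first $R$ pages of $A$ form one interval with expected yield $R/2$. The policy's expected yield under $\mathbb P_0$ is at most $R/2-\gamma M/4$. Hence $C\sqrt n\ge\gamma M/4$, and $C\ge\gamma d^{1/4}/4$.

**Case 2: $\mathbb P_0(F)\ge3/4$.** We first show that $\bar{\mathbb P}(F)\ge0.7$. Stop the policy when it ends or is about to make download number $M+1$ in $B$. The stopped transcript, including the policy's coins, determines $F$. Its likelihood ratio between $\mathbb P_h$ and $\mathbb P_0$ is

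$$\Lambda_h=\prod_{I}(1-\delta+\delta\lambda_I),$$

where $I$ ranges over the cells of partition $h$. Here $\lambda_I$ has a factor $\omega=(1+2\gamma)/(1-2\gamma)$ for each changed page downloaded from $I$, and a factor $1/\omega$ for each unchanged one. Note that $1<\omega\le1+1/u$.

Define $\lambda'_I$ and $\Lambda'_h$ in the same way, using only the first $u$ downloads from each cell. Then $\lambda'_I\le e$. Under $\mathbb P_0$, each download in $B$ multiplies $\Lambda'_h$ by a factor of conditional mean 1. This factor differs from 1 by at most $e\delta/(u(1-\delta))\le\delta$. There are at most $M$ such downloads, so

$$\mathbb E_0|\Lambda'_h-1|\le\sqrt{(1+\delta^2)^M-1}\le0.02 .$$

Let $b_h$ be the number of cells of partition $h$ with at least $u$ downloads. Only these cells can contribute different factors to $\Lambda_h$ and $\Lambda'_h$. For each of them, the ratio of the two factors is at least $(1-\delta)/(1+2\delta)\ge1-3\delta$. Therefore

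$$\Lambda_h\ge\min(\Lambda'_h,1)(1-3\delta)^{b_h}\ge1-|\Lambda'_h-1|-3\delta b_h .$$

Lemma 3 gives $\sum_hb_h\le M$ on every stopped transcript. Averaging over $h$,

$$\bar{\mathbb P}(F)=\frac1d\sum_h\mathbb E_0[\Lambda_h\mathbf 1_F]\ge\frac34-0.02-\frac{3\delta M}d=0.7 .$$

Now work under $\bar{\mathbb P}$, and let $J$ be the number of good cells. It has mean $K$ and variance at most $K$. The good cells and the first $R-NJ$ pages of $A$ form at most $J+1$ intervals of one order. Their expected yield is $R/2+\gamma\,\bar{\mathbb E}[NJ]$.

If the policy downloads $D$ pages from good cells, its expected yield is at most $R/2+\gamma\,\bar{\mathbb E}D$. We always have $D\le NJ$, and on $F$ we have $D\le M$. Hence

$$\bar{\mathbb E}\,\mathrm{Loss}_{J+1}(x)\ge\gamma\,\bar{\mathbb E}[(NJ-M)\mathbf 1_F]\ge\gamma\big(N(0.7K-\sqrt K)-M\big)\ge\gamma NK/2 .$$

In particular $C>0$. By the definition of the price and Jensen's inequality, the left side is at most $C\sqrt{n(K+1)}$. It follows that

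$$C\ge\frac{\gamma N\sqrt K}{2\sqrt{2n}}\ge\frac{\gamma d^{1/4}}{120}.$$

Since $\gamma=\Theta(1/\log n)$, both cases give the theorem. ■
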